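# Exact Worst-Case Bias of Regenerative Value Iteration for OFDMA Systems via Monotone Stopping

Claude

*Autonomous unpublished manuscript*

*Abstract*—The online value iteration of Lau and Cui for delay-optimal OFDMA waits until every queue state has been visited, averages the transitions seen at each state, and updates the potential with these averages. We ask which Markov chain the averages describe, and we find their exact worst-case bias over all finite irreducible chains. A transition of probability $p$ is estimated with mean between $1-\varphi(1-p)$ and $\varphi(p)=p\ln(1/p)/(1-p)$, and both ends are attained. The same bounds hold for records of fixed length, where they determine the worst case of the "hot hand" bias. In the OFDMA system with slot duration $\tau$, the learned potential is almost surely too small by a factor of order $\ln(1/\tau)$. For short slots, the algorithm therefore converges to the optimum with probability zero. Omitting the last visit to each repeatedly visited state removes the bias in all rows jointly and restores almost sure convergence.

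## I. INTRODUCTION

Stochastic approximation is a standard approach to delay-aware resource control [1], [2]. Its convergence theory for average-cost problems mainly treats updates made from single transitions [3], [4]. The algorithms of [1] instead average over a *regenerative period*, which lasts until all states have been visited. Their analysis treats these averages as unbiased [1, eq. (27)].

Averages over a random number of visits can be biased. This is known for every-visit estimates of returns [5], [6] and for budget-constrained simulation [7]. In [8], the bias of adaptively stopped means is bounded through an effective sample size. Closest to our problem is [9], which proves that the proportion of heads following $k$ consecutive heads in a finite sequence of coin tosses is biased downward. It gives a closed form for $k=1$ (see also [10]) and a formula for numerical evaluation when $k>1$. We know of no result giving the largest possible bias of an empirical transition matrix, or its effect on the algorithms of [1]. There are three difficulties.

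- **Coupled Sample Sizes** The number of visits to one state depends on the transitions made at every state.
- **Arbitrary Chains** Treating that number as a general stopping time leads to the Chow–Robbins problem [11], whose value is too large to be sharp here.
- **Feedback Through the Policy** The estimate changes the policy, which changes the next period and its bias.

We resolve the first two by showing that the bias depends only on the last visit and the number of visits, and that a constant stopping hazard is worst. This gives the sharp bound for every bounded distribution of the observed quantity (Theorem 1). We resolve the third by a pathwise argument that is uniform over policies (Theorem 3).

Our correction discards a last observation. For independent samples this idea goes back to Haldane [12] and Pathak [13]. We show that it applies simultaneously to all rows of a chain observed for one period (Theorem 2) and that it repairs the algorithms (Theorem 4).

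## II. SYSTEM MODELS

### A. Observation Model and Stopping Rules

Let $S$ be a set of $I\ge2$ states. In a slot spent at state $i$, an observation $\xi$ is drawn from a law $p_i$, independently of the past. It records the current state, the next state and possibly other data, such as the cost. The transition matrix $P$ is irreducible, and the initial state is arbitrary.

*Definition 1 (Monotone Stopping Rule):* Let $\mathcal U$ be a measurable family of nonempty finite multisets of observations, closed under adding elements. The record ends as soon as its multiset of observations belongs to $\mathcal U$. We require this to happen almost surely.

Fixed lengths and hitting times are monotone rules. So is the regenerative period of [1], which ends once a slot has been spent at every state. The transition made in that final slot is recorded.

Let $l(i)$ be the number of recorded slots at $i$, with observations $\xi_{i,1},\dots,\xi_{i,l(i)}$. Put $l'(i)=\max\{l(i)-1,1\}$ and
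$$\widehat p_i=\frac1{l(i)}\sum_{n=1}^{l(i)}\delta_{\xi_{i,n}},\qquad \check p_i=\frac1{l'(i)}\sum_{n=1}^{l'(i)}\delta_{\xi_{i,n}}.\tag{1}$$
The corresponding transition matrices are $\widehat P$ and $\check P$. We write $pf=\int f\,dp$. If a rule can miss $i$, expectations concerning row $i$ are conditional on $l(i)\ge1$, an event assumed to have positive probability.

### B. OFDMA Model and Control Policy

We use the model of [1, Sec. V], with $K$ users, $N_F$ subcarriers and buffer size $N_Q$. The fading coefficients $H_{k,n}\sim\mathcal{CN}(0,1)$ are independent across users and slots. The state space is $S=\{0,\dots,N_Q\}^d$. Here $d=K$ for Algorithm 1 of [1], and $d=1$ for any one user of its Algorithm 2.

Given water levels $w\in[0,\infty)^d$, user $k$ spends power $(w_k-|H_{k,n}|^{-2})^+$ on each subcarrier $n$ that it receives. Algorithm 1 awards the subcarrier to the user with the largest value of $\max_{p\ge0}\{w_k\ln(1+p|H_{k,n}|^2)-p\}$. Algorithm 2 awards it to the user with the strongest channel. The mean total power $\overline p(w)$ and mean rates $\overline R_k(w)$ of the $d$ users are continuous in $w$. Maximizing separately for each channel realization shows that
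$$\Phi(v)=\max_{w\ge0}\{v\cdot\overline R(w)-\overline p(w)\}$$
is attained at $w=v^+$. The function $\Phi$ is continuous and nondecreasing, with $\Phi(v)=\Phi(v^+)$ and $\Phi(0)=0$.

A policy specifies levels $w(q)$, with $w_k(q)=0$ when $q_k=0$. We take the kernel [1, eq. (19)] as exact:
$$P(q,q+e_k)=\lambda_k\tau\quad(q_k<N_Q),\qquad P(q,q-e_k)=\tau\overline R_k(w(q))/\overline N_k.\tag{2}$$
The remaining probability is on $q$. Here $\lambda_k$ is the arrival rate and $\overline N_k$ the mean packet size. The joint law of this transition and the current fading may depend in any way on $q$ and $w(q)$. The cost $g$ of a slot is $c(q)=\sum_k\beta_kq_k/\lambda_k$ plus $\gamma$ times the power spent. All parameters are positive.

Let $\Delta_kU(q)=U(q)-U(q-e_k)$, set to zero if $q_k=0$, and let $v_k(q;U)=\Delta_kU(q)/(\gamma\overline N_k)$. With $U=\tau V$, the Bellman equation for the potential $V$ is
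$$\theta=F_q(U):=c(q)+\sum_{k:q_k<N_Q}\lambda_k\Delta_kU(q+e_k)-\gamma\Phi(v(q;U)),\quad q\in S.\tag{3}$$

After period $r$, the algorithms of [1] set
$$V_{r+1}=V_r+\epsilon_r(\widehat g_r+\widehat P_rV_r-V_r-\theta_r\mathbf 1).\tag{4}$$
Here $\widehat g_r(i)=\widehat p_ig$, and the scalar $\theta_r$ keeps $V_r(0)=0$. The step sizes are deterministic and nonnegative, with $\sum\epsilon_r=\infty$ and $\sum\epsilon_r^2<\infty$. The policy in period $r$ is
$$w(q)\in\arg\max_w\{v(q;\tau V_r)\cdot\overline R(w)-\overline p(w)\}.\tag{5}$$

A zero water level can make a period last forever. We therefore also consider a safeguard.

*Definition 2 (Safeguarded Policies):* Fix $0<\underline w<\overline w$. Let $\mathcal W$ be the class of policies with $w_k(q)\in[\underline w,\overline w]$ whenever $q_k>0$. The *safeguarded* algorithm restricts (5) to $\mathcal W$.

Uniformly over $\mathcal W$, each transition between neighboring grid points has probability at least $\nu_0\tau$, the probability of leaving a state is at most $\nu_1\tau$, and $0\le g\le G$. These positive constants do not depend on $\tau$. For $\nu_0$, consider the event that one user's channel gain exceeds $2/\underline w$ while all others are below $1/\overline w$. We assume $\nu_1\tau\le1/4$.

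*Problem 1:* How far can $\mathbb E\widehat p_i$ be from $p_i$, and what does (4) learn as a result?

## III. STOPPING PROBLEM FORMULATION

Excursions from $i$ are independent and identically distributed. Whether a monotone rule has stopped within the first $n$ excursions does not depend on their order. This reduces the bias to a single term.

*Lemma 1 (Last-Visit Identity):* For every monotone rule and bounded measurable $f$,
$$\mathbb E[\widehat p_if]-p_if=\mathbb E\left[\frac{f(\xi_{i,l(i)})-p_if}{l(i)+1}\right].\tag{6}$$

*Proof:* See Appendix A. ∎

Maximizing the bias is thus a problem of accepting one observation under the discount $1/(n+1)$. Monotonicity adds the constraint that the probability of accepting the next observation never decreases.

## IV. GENERAL SOLUTION TO THE BIAS PROBLEM

### A. Exact Worst-Case Bias

Let $\Gamma_a$ be geometric on $\{1,2,\dots\}$ with success probability $a\in(0,1]$. Define
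$$\varphi(a)=\mathbb E\frac1{\Gamma_a}=\frac{a\ln(1/a)}{1-a},\qquad \psi(a)=\sum_{j\ge0}\frac{(1-a)^j}{j+2}=\frac{\ln(1/a)-1+a}{(1-a)^2},$$
with $\varphi(0)=0$, $\varphi(1)=1$ and $\psi(1)=1/2$. The function $\varphi$ is increasing.

*Theorem 1 (Sharp Bias Bound):* Let $f(\xi)$ be bounded, with mean $m$ and quantile function $h$ under $p_i$. For every finite irreducible chain and every monotone rule,
$$\mathbb E[\widehat p_if]-m\le B:=\max_{0<a\le1}\ \psi(a)\int_{1-a}^1(h(u)-m)\,du.\tag{7}$$
For every bounded law of $f(\xi)$, equality holds for the regenerative period of some two-state chain.

*Corollary 1:* Under the same hypotheses, the following bounds hold and are attained.

(a) If $p_i(A)=p\in(0,1)$, then
$$1-\varphi(1-p)\le\mathbb E[\widehat p_i(A)]\le\varphi(p).\tag{8}$$

(b) The total variation distance between $\mathbb E\widehat p_i$ and $p_i$ is at most $\max_p(\varphi(p)-p)\approx0.216$.

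(c) If $f(\xi)$ has standard deviation $\sigma$, its absolute bias is at most $\sigma\max_a\psi(a)\sqrt{a(1-a)}\approx0.520\,\sigma$.

*Proof:* See Appendix B. ∎

*Remark 1:* These bounds involve neither the number of states nor the mixing time. Monotonicity is essential. If a fair coin is tossed until heads first outnumber tails, the proportion of heads is $1$ with probability $1/2$ and always exceeds $1/2$. Its mean therefore exceeds $3/4$, whereas $\varphi(1/2)=\ln2$.

### B. Removal of the Bias

*Theorem 2 (Joint Unbiasedness):*

(a) For every monotone rule, $\mathbb E\check p_i=p_i$.

(b) For the regenerative period,
$$\mathbb E\Big[\bigotimes_{i\in S}\check p_i\Big]=\bigotimes_{i\in S}p_i.\tag{9}$$

(c) Suppose that we observe the path of one period, started at an endpoint, of an unknown birth–death chain with positive birth, death and holding probabilities. Then each entry of $\check P$ is the uniformly minimum variance unbiased estimator.

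*Proof:* See Appendix C. ∎

*Remark 2:* By (9), distinct rows of $\check P$ are uncorrelated, although they come from one path. Every function affine in each row is also estimated without bias. For example, $\mathbb E\det(z\mathbf I-\check P)=\det(z\mathbf I-P)$.

## V. APPLICATION TO OFDMA SYSTEMS WITH SHORT SLOTS

### A. The Uncorrected Algorithm

We first identify the intended limit. Write $\operatorname{sp}(V)=\max V-\min V$.

*Lemma 2 (Optimal Potential):* Equation (3) has a unique solution $(\theta^*,U^*)$ with $U^*(0)=0$. It does not depend on $\tau$, and $\Delta_kU^*(q)>0$ whenever $q_k>0$.

*Proof:* See Appendix D. ∎

The optimal potential $V^*=U^*/\tau$ therefore has span of order $1/\tau$. The learned potential has a smaller order.

*Theorem 3 (Logarithmic Collapse):* There are $C_1,C_2,\tau_0>0$, depending only on $\mathcal W$ and the system parameters other than $\tau$, with the following property. Let $\tau<\tau_0$. Run (4) from any initial condition, choosing each period's policy from $\mathcal W$ in any way based on the past. Then, almost surely,
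$$\frac{C_1}{\ln(1/\tau)}\le\limsup_{r\to\infty}\ \tau\operatorname{sp}(V_r)\le\frac{C_2}{\ln(1/\tau)}.\tag{10}$$

*Corollary 2:* For all sufficiently small $\tau$, the following hold for both algorithms of [1].

(a) Without the safeguard, $V_r\to V^*$ with probability zero.

(b) With the safeguard, almost surely every sufficiently late policy satisfies
$$\overline p(w(q))\le N_F\underline w+O(1/\ln(1/\tau))$$
in every state. If $d=1$, its water level equals $\underline w$ at every nonempty state. As $\tau\to0$ and then $\underline w\to0$, the stationary packet drop probabilities of these policies tend to one.

*Proof:* See Appendix E. ∎

Thus the conclusion of [1, Theorem 1] fails in the short-slot regime for which (2) was derived. The gap in its proof is the unbiasedness asserted in [1, eq. (27)].

### B. The Corrected Algorithm

---

**Algorithm: Last-Visit-Deleted Value Iteration**

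· Step 1 (**Observation**): Run the safeguarded policy (5) for one regenerative period.

· Step 2 (**Estimation**): At each state visited more than once, discard the last observation. Form $\check g_r$ and $\check P_r$ as in (1).

· Step 3 (**Update**): Apply (4) with $\check g_r,\check P_r$ in place of $\widehat g_r,\widehat P_r$, and return to Step 1.

---

The change needs only the latest cost and successor at each state. The complexity and memory orders of [1] are unchanged.

*Theorem 4 (Convergence):* Suppose that $[\underline w,\overline w]$ contains the optimal water levels at nonempty queues. Then, for every $\tau\le1/(4\nu_1)$, the corrected iterates converge to $V^*$ almost surely. The average costs of their policies converge to $\theta^*$.

*Proof:* See Appendix F. ∎

## VI. EXAMPLES AND DISCUSSIONS

*Algorithm 2 of [1] attains the worst case.* In a period started with an empty buffer, the first arrival at level $N_Q-1$ ends the recorded visits to that level. Their number has the law of $\Gamma_{\lambda\tau}$. Hence, for every buffer size and safeguarded policy,
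$$\mathbb E\widehat P(N_Q-1,N_Q)=\varphi(\lambda\tau).$$
At the values $\lambda=20$ packets/s and $\tau=5$ ms used in [1], a probability of $0.1$ is estimated with mean $0.256$. The constants in Theorem 3 are not optimized, and we do not claim that $\tau_0$ is as large as 5 ms.

*The worst hot hand bias.* Toss a coin with head probability $p\in(0,1)$ a total of $n$ times. Select the tosses that follow $k$ consecutive heads, and condition on selecting at least one. The last $k$ tosses form an irreducible chain. By (8), the expected proportion of heads among the selected tosses is at least $1-\varphi(1-p)$.

This is the exact infimum over $n$ and $k$. To see this, take $n=2k$. The first selected toss is number $k+1+j$ with unconditional probability $p^k$ for $j=0$, and $(1-p)p^k$ for $1\le j<k$. Selection continues through the next tail or until the record ends, and no further streak fits. As $k\to\infty$, the remaining length $k-j$ tends to infinity in conditional probability. The proportion therefore converges in law to $1-1/\Gamma_{1-p}$.

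For a fair coin, the infimum is $1-\ln2\approx0.307$. For comparison, [9] reports $0.35$ at $n=100$ and $k=5$.

## VII. SUMMARY

We determined the exact worst-case bias of the state-by-state averages of a finite irreducible chain under monotone stopping. In the OFDMA algorithms of [1], this bias shrinks the potential by a factor of order $\ln(1/\tau)$ and prevents convergence to the optimum for short slots. Deleting last visits gives jointly unbiased rows and a convergent safeguarded algorithm.

## APPENDIX A: PROOF OF LEMMA 1

Continue the chain after the record ends. Condition on the segment before its first visit to $i$, assuming that this segment is not in $\mathcal U$. Let $E_1,E_2,\dots$ be the successive excursions from $i$, which are i.i.d. Put $X_n=f(\xi_{i,n})-p_if$, a centered function of $E_n$, and write $l=l(i)$.

By monotonicity, $l>n$ exactly when the initial segment together with $E_1,\dots,E_n$ is not in $\mathcal U$. This event is symmetric in $E_1,\dots,E_n$. Define
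$$u_n=\mathbb E[X_1;l>n],\qquad b_n=\mathbb E[X_n;l=n],\qquad u_0=b_0=0.$$
Independence gives $\mathbb E[X_n;l>n-1]=0$, and symmetry gives $\mathbb E[X_n;l>n]=u_n$. Hence $b_n=-u_n$. For $j<n$, symmetry also gives
$$\mathbb E[X_j;l=n]=u_{n-1}-u_n=b_n-b_{n-1}.\tag{11}$$
Since $\sum|b_n|<\infty$, the bias is
$$\sum_{n\ge1}\frac{(n-1)(b_n-b_{n-1})+b_n}{n}=\sum_{n\ge1}\Big(b_n-\frac{n-1}nb_{n-1}\Big)=\sum_{n\ge1}\frac{b_n}{n+1}.$$
Averaging over the initial segment proves (6).

## APPENDIX B: PROOFS OF THEOREM 1 AND COROLLARY 1

Keep the conditioning of Appendix A. Let $\mathcal A_n$ be the set of excursions that, added to the initial segment and $E_1,\dots,E_{n-1}$, give a member of $\mathcal U$. Let $a_n$ be its probability under the excursion law. Monotonicity gives $\mathcal A_n\subseteq\mathcal A_{n+1}$, so $a_n\le a_{n+1}$. Moreover,
$$\{l=n\}=\{l\ge n\}\cap\{E_n\in\mathcal A_n\}.$$

Put $J(a)=\int_{1-a}^1(h(u)-m)\,du$. The maximum in (7) exists because $\psi J$ is continuous, nonnegative and tends to zero at $0$. The integral of $X_n$ over any event of probability $a$ is at most $J(a)$. With the convention $1/\psi(0)=0$, Lemma 1 gives
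$$\mathbb E[\widehat p_if]-m\le\sum_{n\ge1}\frac{\mathbb E[J(a_n);l\ge n]}{n+1}\le B\sum_{n\ge1}\mathbb E\left[\frac{\mathbf 1\{l\ge n\}}{(n+1)\psi(a_n)}\right].\tag{12}$$
It remains to show that the last sum is at most one. Define
$$\rho_n(a)=\frac1{\psi(a)}\sum_{j\ge0}\frac{(1-a)^j}{n+1+j},\qquad\rho_n(0)=1.$$
For $a>0$, this is the average of $(j+2)/(n+1+j)$ with weights proportional to $(1-a)^j/(j+2)$. The averaged sequence is nondecreasing in $j$ and at most one. Increasing $a$ shifts the weights toward smaller $j$ in likelihood ratio order. Thus $\rho_n$ is nonincreasing on $[0,1]$. Also $\rho_1=1$, and
$$\rho_n(a)=\frac1{(n+1)\psi(a)}+(1-a)\rho_{n+1}(a).$$
Set $t_n=\mathbb E[\rho_n(a_n);l\ge n]$. Using $a_{n+1}\ge a_n$,
$$\begin{aligned}t_{n+1}&\le\mathbb E[\rho_{n+1}(a_n);l\ge n+1]=\mathbb E[(1-a_n)\rho_{n+1}(a_n);l\ge n]\\&=t_n-\mathbb E\left[\frac{\mathbf 1\{l\ge n\}}{(n+1)\psi(a_n)}\right].\end{aligned}$$
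Since $t_1=1$ and $t_n\ge0$, summing proves (7).

For equality, let $a$ attain the maximum in (7). At state $0$, draw $u$ uniformly from $(0,1)$ and observe $h(u)$. Move to state $1$ if $u>1-a$, and otherwise stay. State $1$ returns to $0$. For a period started at $0$, we have $b_n=(1-a)^{n-1}J(a)$, so the bias is $\psi(a)J(a)=B$.

For the indicator of an event of probability $p$, $J(a)$ equals $a(1-p)$ when $a\le p$ and $p(1-a)$ when $a\ge p$. The function $a\psi(a)=\mathbb E[1/(\Gamma_a+1)]$ increases, while $(1-a)\psi(a)$ decreases. Hence
$$B=p(1-p)\psi(p)=\varphi(p)-p.$$
Applying this to an event and its complement proves (a) and (b). For (c), apply (7) to $\pm f$ and use the Cauchy–Schwarz bound $J(a)\le\sigma\sqrt{a(1-a)}$. That bound is an equality for an indicator of probability $a$.

## APPENDIX C: PROOF OF THEOREM 2

(a) By (11), the event $\{l=n\}$ contributes $u_{n-1}-u_n$ to the bias of $\check p_if$ when $n\ge2$. For $n=1$ it contributes $b_1=u_0-u_1$. The sum is $u_0-\lim u_n=0$.

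(b) We use the last-exit argument behind the BEST theorem [14], familiar from Markov exchangeability [15]. Fix the initial state $x$. Give the states independent infinite stacks $(\xi_{i,n})_{n\ge1}$ of i.i.d. observations. At each visit, the chain reads the next entry of the current state's stack.

Let $\mathcal C_l$ be the event that the period has visit counts $l=(l(i))$. We claim that $\mathcal C_l$ is invariant under separately permuting the first $l(i)-1$ entries of each stack.

On $\mathcal C_l$, let $z\ne x$ be the state of the final slot, so $l(z)=1$. Regard the entries $\xi_{i,n}$ with $i\ne z$ and $n\le l(i)$ as directed edges. The original path uses each edge once and runs from $x$ to $z$. Repeatedly following the last exits $\xi_{i,l(i)}$ leads to $z$, because last-visit times increase along them.

Run the chain with the permuted stacks until it reaches $z$. For $i\ne z$, the in-degree plus $\mathbf 1\{i=x\}$ equals $l(i)$. The run therefore never needs an entry beyond $l(i)$, and it must reach $z$.

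Suppose some state has an unused edge. Then its last exit is unused. The head $j$ of that exit is not $z$, whose only incoming edge has been used. So $j$ was visited fewer than $l(j)$ times, and its last exit is also unused. Iterating contradicts the fact that last exits lead to $z$. Hence all edges are used, and the new period has the same counts. This proves the claim.

For bounded measurable $f$ and any indices $n_i\le l'(i)$, invariance gives
$$\mathbb E[f((\xi_{i,n_i})_i);\mathcal C_l]=\mathbb E[f((\xi_{i,1})_i);\mathcal C_l].$$
Average over the indices and sum over $l$. The first entries have law $\bigotimes_ip_i$, which proves (9).

(c) By symmetry, start at $0$ on $\{0,\dots,N\}$. Write $p_i^+,p_i^-,p_i^0$ for the birth, death and holding probabilities. Before the final slot, let $H_i$ count holds and $D_i$ count deaths at $i$, so $D_0=D_N=0$. There are $D_{i+1}+1$ births at $i<N$. If $Z$ indicates a death in the final slot, the likelihood is
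$$p_N^0\Big(\frac{p_N^-}{p_N^0}\Big)^Z\prod_{i<N}p_i^+(p_i^0)^{H_i}\prod_{0<i<N}(p_{i-1}^+p_i^-)^{D_i}.$$
This is an exponential family. Its $2N$ natural parameters determine the $2N$ free probabilities recursively, starting from $p_0^+=1-p_0^0$. By invariance of domain they fill an open set, so $(H,D,Z)$ is complete and sufficient. The last exit at each $i<N$ is a birth, so $\check P$ is a function of this statistic. Part (a) and the Lehmann–Scheffé theorem finish the proof.

## APPENDIX D: PROOF OF LEMMA 2

For any $U$, let $m=\Delta_kU(q)$ be the smallest increment among pairs with $q_k>0$. We claim that
$$m\le0\quad\Longrightarrow\quad F_q(U)-F_{q-e_k}(U)\ge\beta_k/\lambda_k>0.\tag{13}$$
The arrival term of user $j$ contributes $\lambda_j(\Delta_kU(q+e_j)-m)\ge0$ if $q_j<N_Q$. Otherwise it contributes $0$ for $j\ne k$, and $-\lambda_km\ge0$ for $j=k$. For $j\ne k$ with $q_j>0$,
$$\Delta_jU(q)-\Delta_jU(q-e_k)=m-\Delta_kU(q-e_j)\le0.$$
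Since $m\le0$, we get $v(q;U)^+\le v(q-e_k;U)^+$. The $\Phi$ terms thus contribute a nonnegative amount, proving (13).

Let $\alpha>0$ and $c_{\max}=\max c$. On the cube $[0,c_{\max}/\alpha]^S$, the continuous function $F_q(U)-\alpha U(q)$ is nonnegative on the face $U(q)=0$ and nonpositive on the opposite face. The Poincaré–Miranda theorem gives a point $U_\alpha$ of the cube with $F(U_\alpha)=\alpha U_\alpha$.

By (13), all increments of $U_\alpha$ are positive. Hence
$$\lambda_k\Delta_kU_\alpha(q+e_k)\le c_{\max}+\gamma\Phi(v(q;U_\alpha)).$$
Induction on $\sum_kq_k$ bounds the increments uniformly in $\alpha$. Along a subsequence $\alpha\to0$, the pair $(\alpha U_\alpha(0),U_\alpha-U_\alpha(0)\mathbf 1)$ converges to a solution of (3). Its increments are positive by (13).

Let $(\theta,U)$ and $(\theta',U')$ be two solutions. At a maximum $q$ of $U-U'$, termwise comparison gives $F_q(U)\le F_q(U')$. By symmetry, $\theta=\theta'$. Equality in the arrival terms then forces the maximum to be attained at every $q+e_k\in S$, and hence at the full state. The same holds for the minimum, so $U-U'$ is constant.

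## APPENDIX E: PROOFS OF THEOREM 3 AND COROLLARY 2

Put $L=\ln(1/\tau)$ and $D=dN_Q$. Let $\mathbb E_r$ denote expectation given the past at the start of period $r$. After discarding finitely many periods, assume $\epsilon_r\le1/2$. We use two facts.

*Averaging.* If $Y_r$ is uniformly bounded and known at the end of period $r$, then $\sum\epsilon_r(Y_r-\mathbb E_rY_r)$ is an $L^2$-bounded martingale. Its sums over intervals therefore tend to zero almost surely as their left endpoints tend to infinity. The same holds with weights $\epsilon_{r+1}$.

*Contraction.* This is a version of the standard span argument, also used in [1]. Let $A_r=\mathbf I+\epsilon_r(M_r-\mathbf I)$ with $M_r$ stochastic. Let $o$ be the empty or the full state. For each $i\ne o$, fix a neighbor $\pi(i)$ closer to $o$. Suppose an interval $\mathcal J$ contains $D$ disjoint subintervals $\mathcal J_m$ such that, for some $\zeta\in(0,1]$, all $m$ and all $i\ne o$,
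$$\sum_{r\in\mathcal J_m}\epsilon_rM_r(i,\pi(i))\ge\zeta,\qquad\sum_{r\in\mathcal J}\epsilon_r\max_j(1-M_r(j,j))\le\Lambda.\tag{14}$$
Then the ordered product of the $A_r$ over $\mathcal J$ contracts spans by the factor $1-\delta$, where $\delta=\zeta^De^{-2\Lambda}$.

To prove this, expand an entry in column $o$ of the product as a sum over paths. Keep the paths that make one move $i\to\pi(i)$ in each subinterval until they reach $o$, and otherwise stay put. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, their total weight is at least $\delta$. A stochastic matrix with a column bounded below by $\delta$ contracts spans by $1-\delta$.

*Step 1: Size of the estimated transitions.* By (8), for small $\tau$,
$$\mathbb E_r[1-\widehat P_r(i,i)]\le\varphi(\nu_1\tau)\le c_2\tau L.\tag{15}$$
Call a period *rising* if $d\ge2$ or if it starts at the empty state. Call it *falling* if $d=1$ and it starts at the full state. We claim that
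$$\mathbb E_r\widehat P_r(i,j)\ge c_1\tau L\tag{16}$$
for every arrival edge $(i,j)$ in a rising period and every departure edge in a falling period. Here $c_1,c_2>0$ do not depend on $\tau$ or the policy.

There is a covering walk of at most $3I$ steps from the initial state that visits $i$ exactly once, leaves it for $j$, and does not finish covering at $i$. For $d=1$, take the monotone walk. For $d\ge2$, take a shortest path to $i$, which cannot cover the grid. Then step to $j$ and traverse a spanning tree of the connected graph $S\setminus\{i\}$.

The jump chain follows this walk with probability at least $(\nu_0/\nu_1)^{3I}$. Given that it does, the period contains exactly one complete sojourn at $i$. Its length is geometric with parameter $1-P(i,i)\ge\nu_0\tau$, and $\widehat P_r(i,j)$ is the reciprocal of that length. Thus
$$\mathbb E_r\widehat P_r(i,j)\ge(\nu_0/\nu_1)^{3I}\varphi(\nu_0\tau),$$
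which proves (16).

*Step 2: Upper bound.* Partition the periods into consecutive deterministic blocks whose step sizes sum to between $1/(\tau L)$ and $2/(\tau L)$.

If $d=1$, the final slot of each period is at an endpoint, and the queue stays there with probability at least $3/4$. By averaging, rising and falling periods together carry at least half the step mass of every late block. For any $d$, one of the two kinds therefore carries at least a quarter.

By (16) and averaging, such a block satisfies $\sum\epsilon_r\widehat P_r(i,j)\ge c_1/8$ on all edges in the corresponding direction. By (15), it also satisfies
$$\sum_r\epsilon_r\sum_i(1-\widehat P_r(i,i))\le2Ic_2+1.$$
Among $2D$ consecutive blocks, at least $D$ have the same direction. So (14) holds over each late group of $2D$ blocks, with $M_r=\widehat P_r$ and with $\delta>0$ independent of $\tau$.

Up to a constant vector, (4) reads $V_{r+1}=A_rV_r+\epsilon_r\widehat g_r$. Across a late group,
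$$\operatorname{sp}(V_{\rm end})\le(1-\delta)\operatorname{sp}(V_{\rm start})+\frac{4DG}{\tau L}.$$
Within a group, the span rises by at most the last term. The upper bound follows with $C_2=4DG(1+1/\delta)$.

*Step 3: Lower bound.* Let $o$ be the full state and put $Y_r=2-\widehat P_r(o,o)-\widehat P_r(0,0)$. Since $\widehat g_r(o)\ge c_{\max}$ and $\widehat g_r(0)=0$, the increment of $V_r(o)-V_r(0)$ is at least
$$\epsilon_r(c_{\max}-Y_r\operatorname{sp}(V_r)).$$
By (15), $\mathbb E_rY_r\le2c_2\tau L$. If $\operatorname{sp}(V_r)\le c_{\max}/(4c_2\tau L)$ for all large $r$, averaging would give $V_r(o)-V_r(0)\to\infty$, a contradiction. This proves (10).

*Proof of Corollary 2(a).* Choose $\mathcal W$ with the optimal levels in the interior of $[\underline w,\overline w]$. Take $\tau$ so small that $C_2/L<\operatorname{sp}(U^*)$. If $V_r\to V^*$, all policies from some period $r_0$ onward lie in $\mathcal W$.

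For fixed $r_0$, modify the algorithm so that it switches permanently to a fixed policy in $\mathcal W$ at the first $r\ge r_0$ for which its policy would be outside $\mathcal W$. By Theorem 3, the modified process converges to $V^*$ with probability zero. It agrees with the original process whenever no switch occurs. A union over $r_0$ proves (a).

*Proof of Corollary 2(b).* By (10), eventually $v(q;\tau V_r)=O(1/L)$ in every state. Compare the maximizer in (5) with the levels $\underline w$, which use power at most $N_F\underline w$. Rates are bounded over $\mathcal W$, so the power bound follows. For $d=1$, the objective in (5) is strictly decreasing for $w>v^+$, so the maximizer is $\underline w$.

Finally, $\ln(1+x)\le\sqrt x$ and Cauchy–Schwarz give $\sum_k\overline R_k\le\sqrt{KN_F\,\overline p}$. All service rates therefore vanish in the stated limit. In stationarity, the mean service rate of user $k$ equals $\lambda_k\Pr[Q_k<N_Q]$. Hence the drop probabilities tend to one.

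## APPENDIX F: PROOF OF THEOREM 4

Let $T$ be the Bellman operator restricted to $\mathcal W$. By hypothesis, $TV^*=V^*+\theta^*\mathbf 1$. By Theorem 2(a),
$$\eta_r=\check g_r+\check P_rV_r-TV_r$$
is a martingale difference, and $\|\eta_r\|_\infty\le G+\operatorname{sp}(V_r)$.

Put $x_r=V_r-V^*$. If $P_r$ and $P^*$ are the kernels of the current and optimal policies, then
$$P_rx_r\le TV_r-TV^*\le P^*x_r.$$
Thus $TV_r-TV^*=M_rx_r$, where each row of $M_r$ is a convex combination of the corresponding rows of $P_r$ and $P^*$. With $A_r$ as in Appendix E, we have $x_{r+1}=A_rx_r+\epsilon_r\eta_r$ up to a constant vector.

Once $\epsilon_r\le1/2$, form deterministic blocks of step mass between $1$ and $2$, and groups of $D$ blocks starting at periods $r_j$. Condition (14) holds on each group with $\zeta=\nu_0\tau$ and $\Lambda=2D$. For $r_j\le r\le r_{j+1}$, define
$$s_j=\operatorname{sp}(x_{r_j}),\qquad y_r=\sum_{n=r_j}^{r-1}\epsilon_n\eta_n,\qquad Z_j=\frac{\max_r\operatorname{sp}(y_r)}{1+s_j}.$$
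Because $\check P_r$ is stochastic, $\operatorname{sp}(V_r)\le\operatorname{sp}(V^*)+s_j+2DG$ throughout the group. Doob's inequality gives
$$\mathbb EZ_j^2\le C\sum_{r_j\le r<r_{j+1}}\epsilon_r^2,$$
with $C$ independent of $j$. Hence $\sum_jZ_j^2<\infty$ and $Z_j\to0$ almost surely.

Up to a constant vector,
$$x_{r+1}-y_{r+1}=A_r(x_r-y_r)+\epsilon_r(M_r-\mathbf I)y_r.$$
Contraction now yields
$$s_{j+1}\le(1-\delta)s_j+(4D+1)Z_j(1+s_j),$$
so $s_j\to0$. Within a group, the same bound holds with $1$ in place of $1-\delta$. Therefore $\operatorname{sp}(x_r)\to0$, and $x_r(0)=0$ gives $V_r\to V^*$.

The average cost of the policy in period $r$ is the mean of $TV_r-V_r$ under its stationary distribution. Since $TV_r-V_r\to\theta^*\mathbf 1$, this cost converges to $\theta^*$.
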